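# In high dimension, non-linearity narrows the minimax $\ell_\infty$ window of two-class feature injection by a factor of $\pi$

Claude

*Autonomous unpublished manuscript*

## Abstract

Catastrophic overfitting (CO) can be provoked by adding to each image a class pattern whose strength $\beta$ is close to the attack radius $\epsilon$. Ortiz-Jimenez et al. attribute this to the interaction between pattern and image, and show that a linear classifier is robust once $\beta-\epsilon$ exceeds an interaction coefficient. We determine how far this condition can be improved, for images in $[0,1]^d$, patterns in $[-1,1]^d$ and per-pixel norms.

Take two classes, a fixed $\epsilon>0$, $\beta=\epsilon+t/\sqrt d$ with $t>0$, and $d\to\infty$. Under $\ell_\infty$ attacks, the best robust error achievable on the worst dataset tends to $\Phi(-2\pi t)$. It tends to $\Phi(-2t)$ for linear classifiers, and also for unrestricted classifiers under $\ell_p$ attacks with fixed $p<\infty$. For $\ell_\infty$ we also find the exact two-class error exponent when $\epsilon<\beta\le2\epsilon$, and the sharp threshold for $c$ classes when $1\ll\ln c\ll d$.

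Finally, for two classes injected into uniform noise, a small $\ell_\infty$-robust loss requires logit curvature $\Theta(d^{-3}(\beta-\epsilon)^{-5})$ when $1/d\ll\beta-\epsilon\ll1/\sqrt d$. No curvature is needed once the interaction is removed.

## 1 Introduction

Adversarial training with the single-step attack FGSM (Goodfellow et al., 2015) is cheap, but it can abruptly lose all robustness (Wong et al., 2020). Ortiz-Jimenez et al. (2023) showed that this failure, CO, can be triggered by replacing each image $x$ of class $y$ with $x+\beta v(y)$. The effect appears in a window $\beta\approx\epsilon$ and disappears if the images are first made orthogonal to the patterns $v(y)$. They conjecture that the interaction between image and pattern forces the network to become non-linear, and that the resulting curvature defeats FGSM.

Their Proposition A.2 locates the upper edge of the window for one classifier. With two classes and $\ell_2$ attacks, correlating the input with the pattern is robust when $\beta-\epsilon$ exceeds $\gamma$, the largest projection of an image on the pattern. For a sign pattern and full-support data, $\gamma$ is half the pixel range even after centering, far above any realistic $\epsilon$. This leaves open how wide the window really is, and what a non-linear classifier gains inside it.

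We answer both questions by optimizing over all bounded patterns and all classifiers. For two classes in high dimension, the answer is:

*In the worst case, the surplus $\beta-\epsilon$ needed for a given robust accuracy is of order $1/\sqrt d$. Non-linearity reduces it by exactly a factor of $\pi$ under $\ell_\infty$ attacks, and does not reduce it under any other fixed $\ell_p$ attack.*

Our contributions are:

(i) We compute the limiting minimax robust error of two-class injection for every $p$, for linear and for unrestricted classifiers (Theorem 1).

(ii) For $\ell_\infty$, we give a bound valid in every dimension, whose exponent is exact for two classes and $\epsilon<\beta\le2\epsilon$. We also find the sharp threshold for a subexponentially growing number of classes (Theorems 2 and 3).

(iii) For two classes injected into i.i.d. noise with a symmetric density bounded above and below, we show that interaction makes non-linearity useful if and only if $p=\infty$. For uniform noise we determine the necessary curvature up to constants (Theorems 4 and 5).

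These results concern which classifiers are robust. We do not analyze training dynamics.

**Outline.** Section 2 gives the setting and prior work. Section 3 determines the width of the window, and Section 4 studies the non-linearity inside it. The theorems are proved in the appendices.

## 2 Preliminaries and related work

Let $\mathcal D$ be a distribution of pairs $(x,y)$ with $x\in[0,1]^d$ and $y$ one of $c$ labels. Given features $\mathcal V=\{v(y)\}\subset[-1,1]^d$, the injected input is $x+\beta v(y)$. As in the definition of Ortiz-Jimenez et al., nothing is clipped. We call $s=\beta-\epsilon$ the *surplus*.

Attacks are measured per pixel, by $\|\delta\|_p=(d^{-1}\sum_i|\delta_i|^p)^{1/p}$, so sign vectors have norm one for every $p$. A classifier is given by Borel logits $f_y$, and it is correct when the true logit is strictly the largest. It is *linear* if its logits are affine. Its robust error is
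$$\mathrm{Err}_p(f;\mathcal D,\mathcal V)=\Pr\big[f\text{ is incorrect at }x+\beta v(y)+\delta\text{ for some }\|\delta\|_p\le\epsilon\big].$$
We study the minimax error
$$E_p=\sup_{\mathcal D}\ \inf_{\mathcal V}\ \inf_f\ \mathrm{Err}_p(f;\mathcal D,\mathcal V),$$
and its analogue $E_p^{\rm lin}$ for linear $f$. If $s\le0$, the attacker can erase the feature, so $E_p\ge1-1/c$. We therefore assume $s>0$. We write $\Phi$ for the standard normal distribution function, and use labels $\pm1$ when $c=2$.

The closest prior work is Appendices A and B of Ortiz-Jimenez et al. (2023). Besides the condition above, they construct linearly separable data in which a planted parity rules out linear robust classifiers. Nakkiran (2019) and Li et al. (2022) prove stronger complexity separations on other specially built distributions. Tao et al. (2022) study label-dependent perturbations of the training set. Andriushchenko and Flammarion (2020) link CO to a loss of local linearity. For two Gaussians with a common covariance, linear classifiers are optimally robust in every norm (Bhagoji et al., 2019; see also Dobriban et al., 2020), so the dependence on $p$ found here cannot appear in that model. We know of no earlier minimax analysis of the injection strength.

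Several of our tools are classical:

- Lower-bounding robust error by transporting the class distributions follows Bhagoji et al. (2019), and is related to the least favorable pairs of Huber and Strassen (1973).
- Applying a pointwise non-linearity before correlating is standard in signal detection (Kassam, 1988). Randomized patterns in a host signal are standard in watermarking (Moulin and O'Sullivan, 2003).
- The squared sine minimizes Fisher information on an interval (Huber, 1974; Bickel, 1981). This is the source of $\pi$.
- The cosine in Theorem 2 is the constant of Boas and Kac (1945).

What we add is that these constants are exact over all datasets, including dependent ones, against an $\ell_\infty$ attacker whose budget may dwarf the surplus. We also show that every other fixed $\ell_p$ attacker removes the gain, and we quantify the curvature that a gain can require.

## 3 The worst-case window has width $1/\sqrt d$

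**Monotone classifiers.** For sign features and a non-decreasing $g:\mathbb R\to\mathbb R$, consider the logits
$$f_y(z)=\tfrac12\sum_{i=1}^d v_i(y)\,g(z_i).\tag{1}$$
The choice $g(z)=z-\frac12$ is the centered linear classifier of Ortiz-Jimenez et al.

**Lemma 1.** *For the classifier (1), the perturbation $\delta=-\epsilon v(y)$ simultaneously minimizes all margins $f_y-f_{y'}$ over the $\ell_\infty$ ball. Hence the classifier is robust at $(x,y)$ if and only if it is correct at $x+sv(y)$. If $g$ is differentiable with $g'>0$, then FGSM on the cross-entropy loss attains the same margins.*

*Proof.* The margin is the sum of $v_i(y)g(z_i)$ over the pixels where $v_i(y)\ne v_i(y')$. Each term is minimized by $\delta_i=-\epsilon v_i(y)$. With softmax probabilities $q_{y'}>0$, the loss has partial derivatives $\frac12g'(z_i)\sum_{y'}q_{y'}(v_i(y')-v_i(y))$. Their sign is $-v_i(y)$ unless all classes agree at pixel $i$, and such pixels affect no margin. ∎

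**Two classes.** Our main result identifies the whole limiting error curve.

**Theorem 1.** *Let $c=2$, fix $\epsilon>0$ and $t>0$, and let $\beta=\epsilon+t/\sqrt d$. As $d\to\infty$,*

*(a) $E_\infty\to\Phi(-2\pi t)$;*

*(b) $E_p^{\rm lin}\to\Phi(-2t)$ for every fixed $p\in[1,\infty]$;*

*(c) $E_p\to\Phi(-2t)$ for every fixed $p\in[1,\infty)$.*

The lower bounds allow the features and the classifier to depend on $\mathcal D$. The upper bounds need no knowledge of $\mathcal D$. They use random sign features with the classifier (1), taking $g(z)=z-\frac12$ in (b) and (c), and $g(z)=\tan(a(z-\frac12))$ with $a\uparrow\pi$ in (a).

Thus, with random features, the linear classifier of Ortiz-Jimenez et al. is asymptotically minimax under $\ell_2$, the norm of their proposition. Under $\ell_\infty$, the norm of their main experiments, it needs $\pi$ times the optimal surplus.

**Finite dimension.** Define
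$$\lambda(s)=\cos\frac{\pi}{\lfloor1/(2s)\rfloor+2}.$$

**Theorem 2.** *For all $d$ and $s>0$, we have $E_\infty\le\lambda(s)^d$ when $c=2$, and*
$$E_\infty\le(c-1)\Big(\frac{1+\lambda(s)}2\Big)^d$$
*for every $c$. If $c=2$ and $s\le\min(\epsilon,\frac12)$, then also $E_\infty\ge\frac12\lambda(s)^de^{-C_s\sqrt d}$, where $C_s$ depends only on $s$.*

For two classes and $s>\frac12$ the error is zero, which recovers the condition $\beta>\epsilon+\gamma$ with the worst-case $\gamma$. A much smaller surplus gives a small error. With $d=3072$ and $c=10$, as in CIFAR-10, random features with $s=4/255$ give expected robust error below $1\%$ on every dataset.

**Many classes.** When the number of classes grows, the edge of the window becomes a sharp threshold.

**Theorem 3.** *Fix $\epsilon,\tau>0$. Let $c,d\to\infty$ with $\ln c=o(d)$, and let $s=\tau\sqrt{\ln c/d}$. Then $E_\infty\to0$ if $\tau>1/(\pi\sqrt2)$, and $E_\infty\to1$ if $\tau<1/(\pi\sqrt2)$.*

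## 4 Interaction can force curvature

To isolate the effect of interaction, we now let the images carry no information at all. A *noise dataset* has a uniform label and i.i.d. pixels independent of the label, with a pixel law symmetric about $\frac12$.

**Theorem 4.** *Consider a two-class noise dataset whose pixel density is fixed, has variance $\sigma^2$, and lies between two positive constants on $[0,1]$. Let $v(y)=yv$ for any sign vector $v$, and let $\beta=\epsilon+t/\sqrt d$ with $\epsilon,t>0$ fixed. As $d\to\infty$:*

*(a) the best linear robust error tends to $\Phi(-t/\sigma)$ for every fixed $p\in[1,\infty]$;*

*(b) the best unrestricted robust error tends to $\Phi(-t/\sigma)$ for every fixed $p<\infty$;*

*(c) the best unrestricted robust error tends to $0$ for $p=\infty$.*

*The lower bounds in (a) and (b) hold uniformly over all $\mathcal V\subset[-1,1]^d$.*

For small $t$, these data are classified almost perfectly by a linear rule when there is no attack. Under $\ell_\infty$ attack, every linear rule is close to chance, while a non-linear rule is almost perfect. No parity or other structure has been planted.

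**Why is $\ell_\infty$ special?** A sign vector is a corner of the $\ell_\infty$ ball, so the attacker must leave a shift of at least $s$ in every pixel. Every other $\ell_p$ ball is smooth at a sign vector. To first order, the attacker then only has to leave a shift of $s$ *on average*. It can distribute this shift so that the mean is the only informative statistic.

**How much curvature is needed?** For two classes, write $f=f_{+1}-f_{-1}$ and $\ell(m)=\ln(1+e^{-m})$. Let $\kappa^\star$ be the infimum of $\sup_z\|\nabla^2f(z)\|_{\rm op}$ over all $C^2$ functions satisfying
$$\mathbb E\max_{\|\delta\|_\infty\le\epsilon}\ell\big(yf(x+\beta yv+\delta)\big)\le\tfrac12 .$$
For comparison, $f=0$ has loss $\ln2\approx0.69$.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for the two-class noise dataset with uniform pixels, every sign vector $v$ and every $\epsilon>0$. If $C/d\le s\le1/(C\sqrt d)$, then*
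$$\frac1{C\,d^3s^5}\le\kappa^\star\le\frac C{d^3s^5}.$$
*The upper bound is attained by a classifier on which FGSM is exact. If $s\ge3/\sqrt d$, then $\kappa^\star=0$. If the images are first projected onto $v^\perp$, then $\kappa^\star=0$ for every $s>0$.*

As $\beta$ decreases through the window, the necessary curvature rises from $0$ to order $d^2$, and removing the interaction removes it entirely. This proves, in one model, a version of the conjecture that interaction forces curvature. Our measure is the supremum of the logit curvature, whereas Ortiz-Jimenez et al. measure the loss curvature at training points.

**Does this curvature have to break FGSM?** It does not. By Lemma 1, FGSM is an exact attack on classifiers that approach the optimum in Theorem 1(a), and on classifiers with the optimal order of curvature in Theorem 5. In these settings, a need for non-linearity cannot by itself explain CO. The explanation must also involve which non-linear classifier training selects.

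## 5 Concluding remarks

We have determined, asymptotically, how strong a bounded injected feature must be to make every bounded two-class dataset robustly classifiable. The answer separates $\ell_\infty$ from all other fixed $\ell_p$ norms. This is consistent with CO being reported mostly for $\ell_\infty$, although we prove no causal link.

The results have three limits. The lower bounds in Theorems 1, 3, 4 and 5 use continuous pixel values, so quantized data may admit a narrower window. For $p<\infty$, we exclude features that concentrate their norm on a few pixels. For more than two classes, we treat only $\ell_\infty$ attacks and do not determine the best linear error.

## A Upper bounds

We draw the features at random. For the two-class bounds, $v(y)=yv$ with $v$ a uniform sign vector. For the $c$-class bounds, the $v(y)$ are independent uniform sign vectors.

It suffices to bound the failure probability over $\mathcal V$ uniformly in $(x,y)$, since averaging then gives a good $\mathcal V$ for each $\mathcal D$. Fix $(x,y)$ and write
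$$\xi=v(y),\qquad z=x+s\xi,\qquad M=\sum_i\xi_i\,g(z_i).$$
For two classes, $M$ is the $\ell_\infty$-robust margin by Lemma 1.

**Theorem 1(a).** Fix $0<a<\pi$. Let $g$ be smooth with $g'>0$, and equal to $\tan(a(z-\frac12))$ on a neighborhood of $[0,1]$. There $g'=a(1+g^2)$. Put $Q=d^{-1}\sum_ig(x_i)^2$, which is bounded. Taylor's theorem gives, uniformly in $x$,
$$M=\sum_i\xi_ig(x_i)+sad(1+Q)+O(s^2d).\tag{2}$$

Take any sequence of images with $d\to\infty$, and pass to a subsequence along which $Q\to q$. The summands are bounded, so $M/\sqrt d$ converges in law to $N(ta(1+q),q)$. If $q=0$, the failure probability tends to zero. Otherwise it tends to
$$\Phi\big(-ta(1+q)/\sqrt q\big)\le\Phi(-2at).$$
Hence $\limsup E_\infty\le\Phi(-2at)$. Let $a\uparrow\pi$.

**Theorem 1(b, c).** Take $g(z)=z-\frac12$. Since $|\langle v,\delta\rangle|\le d\|\delta\|_p$, the robust margin is at least $\sum_i\xi_i(x_i-\frac12)+sd$ for every $p$. The same subsequence argument applies, with limiting mean $t$ and variance at most $\frac14$.

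**Theorem 2.** Let $n=\lfloor1/(2s)\rfloor+1$ and $\psi_j=\sin\frac{\pi j}{n+1}$. For $1\le j\le n$,
$$\psi_{j-1}+\psi_{j+1}=2\lambda(s)\psi_j,\qquad\psi_{j-1}\psi_{j+1}\le\psi_j^2.\tag{3}$$
For $u\in[-s,1+s]$, put $g(u)=\ln(\psi_j/\psi_{j+1})$, where $j=\lfloor(u+s)/(2s)\rfloor\in\{0,\dots,n\}$. Extend $g$ by constants outside this interval. By (3), $g$ is non-decreasing.

The infinite values of $g$ contribute only $+\infty$ to any margin at $z$. They can therefore be replaced by large finite values without changing whether the classifier is correct there.

With $k=\lfloor x_i/(2s)\rfloor+1\in\{1,\dots,n\}$,
$$\mathbb E\,e^{-\xi_ig(z_i)}=\frac{\psi_{k+1}+\psi_{k-1}}{2\psi_k}=\lambda(s).$$
So $\Pr[M\le0]\le\mathbb Ee^{-M}=\lambda(s)^d$. For $c$ classes, each pixel enters a given margin with probability $\frac12$, independently of $\xi$. This replaces $\lambda$ with $(1+\lambda)/2$, and a union bound over the other classes finishes the proof.

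**Theorem 3.** Choose $a<\pi$ with $2a^2\tau^2>1$, and take the same $g$ as in (2). Now $s\to0$ and $s\sqrt d\to\infty$. By (2) and Chebyshev's inequality, $M\ge m:=(1-o(1))\,sad(1+Q)$ with probability $1-o(1)$, uniformly in $x$.

Another class $y'$ can cause an error only if $\sum_iv_i(y')g(z_i)\ge M$. The vector $v(y')$ is independent of $z$, and $\sum_ig(z_i)^2\le d(Q+O(s))$. Hoeffding's inequality and $(1+Q)^2\ge\max(4Q,1)$ give
$$\Pr\Big[\sum_iv_i(y')g(z_i)\ge m\Big]\le e^{-(2-o(1))a^2s^2d}=o(1/c).$$
A union bound finishes the proof.

**Theorem 4.** Here $v$ is fixed and $x$ is random. For (a) and (b), apply the central limit theorem to the linear margin $\sum_i\xi_i(x_i-\frac12)+sd$.

For (c), take $g(u)=\mathbf 1[u>1-s]-\mathbf 1[u<s]$. Every term of $M$ is non-negative. Each is positive with probability at least $2s\varrho_{\min}$, where $\varrho_{\min}>0$ is a lower bound on the pixel density. The error is at most $(1-2s\varrho_{\min})^d\to0$. ∎

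## B Lower bounds

All lower bounds use noise datasets. We need the following standard consequence of local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorem 7.2 and Chapter 6).

**Fact.** *Let $(P_\theta)$ be differentiable in quadratic mean at $0$, with Fisher information $J>0$. For $t>0$, the Bayes error between the equally likely hypotheses $P_{t/\sqrt d}^{\otimes d}$ and $P_{-t/\sqrt d}^{\otimes d}$ tends to $\Phi(-t\sqrt J)$.*

For two classes, translate the input space so that $\beta v(y)=y\Delta$ with $|\Delta_i|\le\beta$. The pixel law is symmetric, so we may reflect coordinates and assume $0\le\Delta_i\le\beta$.

### B.1 Attacks in $\ell_\infty$

When $s\le\epsilon$, we have $|s-\Delta_i|\le\epsilon$. The attacker can therefore present $x+ys\mathbf 1$, whatever the features are.

**Theorem 1(a).** Let the pixel density be $\psi^2$, where $\psi(u)=\sqrt2\sin(\pi u)\mathbf 1_{[0,1]}(u)$. Since $\psi$ is Lipschitz with compact support, its location family is differentiable in quadratic mean, with $J=4\int\psi'^2=4\pi^2$. The Fact gives $\liminf E_\infty\ge\Phi(-2\pi t)$.

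**Theorem 2.** Let the pixel law have $n$ atoms, spaced $2s$ apart and centered in $[0,1]$, with masses proportional to $\psi_1^2,\dots,\psi_n^2$. Let $P_\pm$ be its shifts by $\pm s$. By (3), the measure $\sqrt{P_+P_-}$ has total mass
$$\frac{\sum_j\psi_j\psi_{j+1}}{\sum_j\psi_j^2}=\lambda(s).$$
Normalize it to a probability measure $R$. Under $R$, the function $L=\ln(P_+/P_-)$ is bounded, and it has mean zero by symmetry. The Bayes error is
$$\tfrac12\sum\min(P_+^{\otimes d},P_-^{\otimes d})=\tfrac12\lambda(s)^d\,\mathbb E_{R^{\otimes d}}\,e^{-|\sum_iL(z_i)|/2}\ge\tfrac12\lambda(s)^de^{-C_s\sqrt d},$$
where the last step is Jensen's inequality.

**Theorem 3.** Use the density $\psi^2$ again. Let $\xi(y)$ be a sign vector with $\xi_i(y)v_i(y)\ge0$. For large $d$ we have $s\le\epsilon$, so the attacker can present $z=x+s\xi(y)$. We follow the information-density converse of Verdú and Han (1994).

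Let $p_\pm=\psi(\cdot\mp s)^2$, $r=(p_++p_-)/2$ and $h=(p_+-p_-)/(2r)\in[-1,1]$. Then $rh^2\le(\sqrt{p_+}-\sqrt{p_-})^2$, so
$$\int rh^2\le4s^2\int\psi'^2=4\pi^2s^2,\qquad\int r|h|^3=o(s^2).$$
The second estimate follows by dominated convergence, because $\psi$ is Lipschitz and $h\to0$ on $(0,1)$.

Let $\Lambda$ be the log-likelihood ratio of $z$ under its true class against $r^{\otimes d}$. By symmetry, $\Lambda$ is a sum of $d$ i.i.d. terms, each distributed as $\ln(1+h)$ under $p_+=r(1+h)$. Since $\int rh=0$, each term has mean
$$\tfrac12\int rh^2+O\Big(\int r|h|^3\Big)\le(2\pi^2+o(1))s^2,$$
and its second moment is $O(s^2)$.

Choose $b$ with $2\pi^2\tau^2<b<1$. Chebyshev's inequality gives $\Pr[\Lambda>b\ln c]\to0$. The decision regions $A_y$ are disjoint, so the accuracy is at most
$$\Pr[\Lambda>b\ln c]+\frac1c\sum_yc^b\,r^{\otimes d}(A_y)\le o(1)+c^{b-1}\to0.\qquad∎$$

### B.2 Attacks in $\ell_p$, and linear classifiers

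Let $\varrho$ be the density in Theorem 4, with $\varrho_{\min}\le\varrho\le\varrho_{\max}$. For $|\theta|\le\sigma^2$, let $P_\theta$ have density
$$\varrho(u)\big(1+\theta(u-\tfrac12)/\sigma^2\big).$$
Its mean is $\frac12+\theta$, and the family is differentiable in quadratic mean with $J=1/\sigma^2$.

Let $T_\theta$ be the increasing map that transports $P_0$ to $P_\theta$. The two distribution functions differ by at most $|\theta|/(2\sigma^2)$, and $P_\theta$ has density at least $\varrho_{\min}/2$. Hence $|T_\theta(u)-u|\le|\theta|/(\sigma^2\varrho_{\min})$.

Fix $t'>t$, let $\theta=t'/\sqrt d$, and put
$$z_i=T_{y\theta}(x_i),\qquad h_i=y(z_i-x_i).$$
Given $y$, the $h_i$ are i.i.d. with mean $\theta$, and $|h_i|=O(d^{-1/2})$. By the Fact,
$$\text{every classifier errs on }z\text{ with probability at least }\Phi(-t'/\sigma)-o(1).\tag{4}$$

**Theorem 4(b).** Moving $x+y\Delta$ to $z$ takes a perturbation with $|\delta_i|=|\Delta_i-h_i|$. For large $d$ we have $h_i\le\beta/2$, so $|\delta_i|\le\beta-h_i$. Writing $\bar h$ for the average of the $h_i$,
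$$\|\delta\|_p^p\le\beta^p-p\beta^{p-1}\bar h+O(1/d),\qquad\epsilon^p=\beta^p-p\beta^{p-1}s+O(1/d).$$
The variable $\bar h-s$ has mean $(t'-t)/\sqrt d$ and standard deviation $O(1/d)$. So the attack is admissible with probability $1-o(1)$, uniformly in $\mathcal V$. Apply (4) and let $t'\downarrow t$.

**Theorem 4(a).** The $\ell_\infty$ ball lies inside every per-pixel $\ell_p$ ball, so it suffices to treat $p=\infty$. Let $f(z)=\langle w,z\rangle+b$. The case $w=0$ is trivial, so scale $f$ to have $\sum_i|w_i|=1$.

Since $\langle w,\Delta\rangle\le\beta$, robustness at $(x,y)$ implies
$$yf(x)+s>0.\tag{5}$$
This condition does not involve $\Delta$, so we may reflect coordinates again and assume $w\ge0$. There are two cases.

- If $\max_iw_i\ge d^{-1/4}$, then $f(x)$ has density at most $\varrho_{\max}d^{1/4}$. So (5) holds with probability $\frac12+\frac12\Pr[|f(x)|<s]=\frac12+o(1)$.
- Otherwise $\sum_iw_i^2\le d^{-1/4}$, and Chebyshev's inequality gives $\sum_iw_ih_i\ge s$ with probability $1-O(d^{-1/4})$. On that event, (5) implies $yf(z)>0$. Apply (4) and let $t'\downarrow t$.

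**Theorem 1(b, c).** Densities allowed in Theorem 4 can put almost all their mass near $0$ and $1$, so $\sigma$ can be arbitrarily close to $\frac12$. The bounds above are uniform in $\mathcal V$, and the claims follow. ∎

## C Proof of Theorem 5

Reflect coordinates so that $v=\mathbf 1$.

### C.1 Upper bounds

The function $\ell$ is decreasing and $1$-Lipschitz. A robust margin with mean at least $2$ and variance at most $1/16$ therefore gives loss at most $\ell(2)+\frac14<\frac12$.

If $s\ge3/\sqrt d$, the linear function $f(z)=\frac2{sd}\sum_i(z_i-\frac12)$ has such a margin. For images projected onto $v^\perp$, the function $\frac2{sd}\langle v,z\rangle$, in the original coordinates, has robust margin exactly $2$.

In the remaining range, let $\omega=s^2d/2048$ and $a=1/(sd)$. For large $C$ we have $s\le\omega\le\frac12$. On $[-s,1+s]$ define
$$g(u)=a\,\omega^{-3}\big[(u-1+\omega)_+^3-(\omega-u)_+^3\big],$$
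and continue it on each side by its quadratic Taylor polynomial. Then $g$ is $C^2$, non-decreasing and odd about $\frac12$, and
$$|g''|\le12a/\omega^2=O(d^{-3}s^{-5}).$$

For $f(z)=\sum_ig(z_i)$, the robust margin is distributed as $\sum_ig(x_i+s)$. Each term has mean $\int_{1-s}^{1+s}g\ge2sa$, by oddness and by convexity near $1$. Each term is bounded by $8a$ in absolute value and is non-zero with probability at most $2\omega$. The margin therefore has mean at least $2$ and variance at most $128a^2\omega d=1/16$.

Adding a small enough linear term to $g$ makes $g'>0$, keeps the loss below $\frac12$, and leaves the Hessian unchanged. FGSM is then exact by Lemma 1.

### C.2 Lower bound

Let $f$ have robust loss at most $\frac12$ and satisfy $\|\nabla^2f\|_{\rm op}\le\kappa$. The attacker presents $z=x+ys\mathbf 1$. The two classes then differ only through pixels outside $I=[s,1-s]$. We will show that such pixels can be produced by short mean-preserving moves, which barely change the average of a function with small curvature.

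**Blocks.** Let $\omega=As^2d$, where $A$ is a large absolute constant chosen below. If $C$ is large enough in terms of $A$, then $s\le\omega\le1/32$ and $s\le1/400$. Define
$$B_1=[2\omega,4\omega],\quad B_2=[4\omega+s,\,8\omega-s],\quad B_3=1-B_1,\quad B_4=1-B_2.$$
These are disjoint subsets of $I$, each of length between $2\omega$ and $4\omega$. The remainder $B_0$ of $I$ contains $[\frac14,\frac34]$.

For a uniform point of $I^d$, let $N^\circ\in\mathbb Z^4$ count its pixels in $B_1,\dots,B_4$. Let $F(n)$ be the mean of $f$ at that point, conditional on $N^\circ=n$.

For the class $y=-1$, let $K$ count the pixels of $z$ in $O=[-s,s)$, and let $N$ count those in $B_1,\dots,B_4$. Put
$$N'=N+(2K,-K,0,0).$$

**Step 1: mean-preserving moves.** We claim that, whenever $N_2\ge K$,
$$\big|\,\mathbb E[f(z)\mid K,N]-F(N')\,\big|\le16\kappa K\omega^2.\tag{6}$$

Start from a uniform point of $I^d$ conditioned to have counts $N'$. Choose $2K$ of its pixels in $B_1$ at random, and split them at random into two halves. Write each chosen value as $3\omega+\omega u$ with $u\in[-1,1]$. Move it to $su$ if it is in the first half, and to $6\omega+(2\omega-s)u$ if it is in the second.

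The resulting point has counts $(K,N)$. Its assignment of pixels to blocks is uniformly random, and its pixels are independent and uniform within their blocks. It therefore has the conditional law of $z$.

Each chosen pixel moves by $\pm(3\omega+(\omega-s)u)$ with equal probability. Given the starting point, the displacement thus has mean zero and squared Euclidean length at most $32K\omega^2$. Taylor's theorem gives (6).

**Step 2: $N'$ is close in law to $N^\circ$.** Since $\mathbb EK=2sd$, we have $K\le200sd\le d/2$ with probability at least $0.99$. Condition on such a value of $K$. The counts in $B_0,\dots,B_4$ are then multinomial with $d-K$ trials.

Fix $j\in\{1,\dots,4\}$. Given the other three coordinates of $N$, the count $N_j$ is binomial with some number $m$ of trials and success probability in $[2\omega,\frac12]$. A binomial law is unimodal, so its total variation distance from its unit shift equals its largest atom. That atom is $O((\omega(1+m))^{-1/2})$.

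The number $m$ is itself binomial, with at least $d/2$ trials and success probability at least $\frac12$, so $\mathbb E(1+m)^{-1}\le4/d$. Hence shifting one coordinate of $N$ by one changes its law by $O((\omega d)^{-1/2})$ in total variation.

Now $N'$ is $N$ plus a vector whose entries sum to $3K$ in absolute value. Also, $N^\circ$ has the law of $N$ plus the counts of $K$ further independent trials. The conditional law of $N'$ is therefore within
$$O\big(K/\sqrt{\omega d}\big)=O(A^{-1/2})$$
of the law of $N^\circ$. Choose $A$ so that this is at most $0.01$.

**Step 3: comparing the classes.** The mirror argument applies to $y=+1$, with $B_3,B_4$ in place of $B_1,B_2$. We can thus couple the counts of both classes with $N^\circ$ so that, with probability at least $0.96$, both conditional means of $f$ lie within
$$\eta=16\kappa\cdot200sd\cdot\omega^2=3200A^2\kappa\,d^3s^5$$
of the same number $F=F(N^\circ)$.

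The loss $\ell$ is non-negative, decreasing and convex, and $\frac12[\ell(F+\eta)+\ell(-F+\eta)]\ge\ell(\eta)$. Conditional Jensen's inequality therefore gives
$$\tfrac12\ge\mathbb E\,\ell(yf(z))\ge0.96\,\ell(\eta)\ge0.96\,(\ln2-\eta/2).$$
So $\eta\ge\frac13$, that is, $\kappa\ge1/(9600A^2d^3s^5)$. ∎
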